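# HOW MANY BITS MUST AN OUTCOME LABEL HAVE? A PRECISION–SAMPLE LAW FOR OFFLINE RL WITH HISTORY-DEPENDENT LOGGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning from trajectory returns assume that the logging policy is Markov. We show that without this assumption the sample size depends sharply on the numerical precision of the labels. We consider a finite realizable critic class with known conditional-mean continuation values, per-step coverage of all policies, and a logger whose history changes each action probability by a factor of at most $\Gamma$. Exact labels still give polynomial sample complexity in the horizon $H$. Labels rounded to $b$ bits give minimax sample complexity $\Gamma^{(1+o(1))H/b}$ when $\Gamma\to\infty$ and $\log H\ll b\ll H/\log H$. For fixed $\Gamma>1$, polynomially many episodes suffice if and only if $b=\Omega(H/\log H)$, whereas a Markov logger needs only $O(\log H)$ bits. These results follow from a bound on the area under the logarithmic tail of the trajectory residual. With one state per layer and two actions, we find the optimal area for every $\Gamma$ and show that every tail profile with that area is attained, up to polynomial factors.

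## 1 INTRODUCTION

Offline agent logs often carry one score per episode. Anonymous (2026) shows that this can be enough in stochastic environments: a critic whose implied return approximately fits the scores induces a nearly optimal policy. The bound depends only on per-step coverage. It rests on the change-of-trajectory-measure lemma of Jia et al. (2025), in the form given by Yuan et al. (2025).

That lemma requires a Markov logger. An agent that reads its whole transcript need not be Markov in the state used by the critic, and neither need a dataset pooled from several policies. Adding the transcript to the state restores the Markov property, but turns per-step coverage into coverage of whole trajectories.

The guarantee of Anonymous (2026, Theorem 3) also treats labels as exact real numbers, while allowing the fit an additive tolerance $\varepsilon_{\rm opt}$. For a Markov logger, this tolerance absorbs any rounding of the labels. A logger with memory, however, can use later actions to cancel the return earned by earlier ones. Evidence about the early actions then moves into the low-order digits of the label. We therefore ask:

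*When the logger has memory, how precise must outcome labels be, and how many episodes compensate for lost precision?*

We answer this for the reduced objective of Anonymous (2026), in which conditional-mean continuation values are given. We assume a finite realizable class, per-step coverage of all policies, and a bound $\Gamma$ on the effect of history on action probabilities. Our contributions are:

- **An area law for trajectory residuals.** Suppose a residual is large under some policy. Then its negative log-tail under the logger, integrated over binary scales, is at most $H\ln\Gamma$, after polynomial normalization (Theorem 2). For two-action chains we determine the optimal constant and the attainable tail profiles (Theorem 3).
- **A policy guarantee for loggers with memory.** Exact labels retain the $n^{-1/2}$ rate with polynomial constants. With $b$-bit labels, the sample size grows by at most a factor $\Gamma^{H/(b-O(\log H))}$ at fixed accuracy (Theorem 4).
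- **Matching lower bounds.** The exponent $H/b$ is necessary even with two candidate critics, known dynamics and a known logger (Theorem 5). The base is exact on two-action chains, and asymptotically exact over all MDPs as $\Gamma\to\infty$ (Corollary 6).

## 2 PRELIMINARY

**Notation.** Write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$, with $\ln_+(a/0)=\infty$ for $a>0$.

**Environment and trajectories.** We consider a finite layered MDP with decisions at $h=0,\dots,H-1$, where $H\ge3$, followed by one terminal state. Rewards $R(s,a)$ lie in $[0,1]$, the discount is $\gamma\in(0,1]$, and unreachable states are removed. Policies may depend on the history $\tau_h=(s_0,a_0,\dots,s_h)$. The law of $(s_h,a_h)$ under $\pi$ is $d_h^\pi$. The return is $R(\tau)=\sum_h\gamma^hR(s_h,a_h)$.

**Entropy-regularized objective.** For $\beta>0$, let
$$J(\pi)=\mathbb E^\pi\sum_h\gamma^h\big(R(s_h,a_h)-\beta\ln\pi(a_h\mid\tau_h)\big),$$
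with optimal policy $\pi^\star$ and optimal critic $Q^\star$. A critic $Q$ defines $V_Q(s)=\beta\ln\sum_ae^{Q(s,a)/\beta}$, taken to be zero at termination, and the policy $\pi_Q=e^{(Q-V_Q)/\beta}$. Put $\xi^Q(s,a)=\mathbb E[V_Q(s')\mid s,a]$. The implied return and the trajectory residual are
$$G_Q(\tau)=\sum_h\gamma^h(Q-\gamma\xi^Q)(s_h,a_h),\qquad F_Q(\tau)=R(\tau)-G_Q(\tau).$$
Then $F_{Q^\star}=0$ and, as in Anonymous (2026, proof of Corollary 1),
$$J(\pi^\star)-J(\pi_Q)\le\mathbb E^{\pi^\star}F_Q-\mathbb E^{\pi_Q}F_Q.\tag{1}$$

**Offline data.** The learner receives $n$ independent trajectories $\tau^{(i)}$ from a logger $\mu$. A *$b$-bit label* $y_i$ is $R(\tau^{(i)})$ rounded to the nearest multiple of $2^{-b}$. Exact labels correspond to $b=\infty$.

**Assumption 1 (Realizability).** The class $\mathcal Q$ is finite and contains $Q^\star$. For each $Q\in\mathcal Q$, the learner can evaluate $\xi^Q$, and $|F_Q|\le B$.

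**Assumption 2 (Coverage).** $1+\chi^2(d_h^\pi\|d_h^\mu)\le C$ for every policy $\pi$ and every $h$.

**Assumption 3 (Bounded effect of history).** For some $\Gamma>1$, we have $\mu(a\mid\tau_h)\le\Gamma\mu(a\mid\tau_h')$ whenever $\tau_h,\tau_h'$ have positive probability and end in the same state.

Assumption 3 holds for any logger that gives each action probability at least $1/\Gamma$. Assumption 2 is stronger than the coverage condition of Anonymous (2026), which concerns only $\pi^\star$ and the policies $\pi_Q$. Our lower bounds satisfy the stronger condition.

**Binary chains.** A *binary chain* has one state per layer and actions $\pm1$. Its logger gives each action conditional probability at least $1/(1+\Gamma)$. It therefore satisfies Assumption 3, and Assumption 2 with $C=1+\Gamma$.

## 3 AN AREA LAW FOR TRAJECTORY RESIDUALS

Call $F$ *additive* if $F(\tau)=\sum_hf(s_h,a_h)$ for some $f$. Every $F_Q$ is additive. For a Markov logger, the change-of-trajectory-measure lemma bounds $(\mathbb E^\pi F)^2$ by $CH\,\mathbb E^\mu F^2$. For a logger with memory, we examine all scales of $F$ together. Define
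$$T(r)=\mathbb P^\mu(|F|>r),\qquad \operatorname{Area}(r_0,a)=\int_0^\infty\ln_+\frac{a}{T(r_02^{-v})}\,dv.$$
The area is large when the logger keeps $F$ small with high probability. It is governed by two constants:
$$\bar\Lambda=\Gamma-1+\frac1\Gamma,\qquad \Lambda=\exp\Big(\frac1{\ln2}\int_0^{\ln\Gamma}\psi(\theta)\frac{d\theta}\theta\Big),\quad\text{where }\ \psi(\theta)=\ln\frac{1+\Gamma}{e^\theta+\Gamma e^{-\theta}}.$$

**Lemma 1 (Size of the constants).** *For every $\Gamma>1$, we have $1<\frac{(1+\Gamma)^2}{4\Gamma}\le\Lambda\le\Gamma$ and $1<\bar\Lambda<\Gamma$. Moreover $\bar\Lambda\le\Lambda^4$, and $\Lambda/\Gamma\to1$ as $\Gamma\to\infty$.*

**Theorem 2 (Area law in every MDP).** *Suppose Assumptions 2 and 3 hold. Let $F$ be additive, and suppose $\eta=\mathbb P^\pi(|F|>z)>0$ for some policy $\pi$ and some $z>0$. Then*
$$\operatorname{Area}\Big(\frac z{10H^2},\ \frac{\eta^2}{144\,C\Gamma H^4}\Big)\le H\ln\bar\Lambda.$$

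On a binary chain, additive functions have the form $F=c+\sum_hw_ha_h$, and the law can be made exact.

**Theorem 3 (Exact area law on binary chains).**

*(a) For every binary chain and every $F=c+\sum_hw_ha_h$ with $w\ne0$,*
$$\operatorname{Area}\Big(\frac{\|w\|_\infty}{2\Gamma H},\ \frac1{9\Gamma H}\Big)\le H\ln\Lambda.$$

*(b) Let $\phi:[0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^\infty\phi=H\ln\Lambda$. There are weights $1=w_0\ge\dots\ge w_{H-1}>0$ and a binary chain with $C=2$ such that $F=\sum_hw_ha_h$ satisfies*
$$T(2H^22^{-v})\le\Gamma^4He^{-\phi(v)}\qquad\text{for all }v\ge0.$$

Thus each decision adds $\ln\Lambda$ to the available area, and the total can take any monotone shape. Hiding a residual from $n$ labels of $b$ bits requires a rectangle of width about $b$ and height about $\ln n$. The threshold for learning is therefore
$$b\ln n\approx H\ln\Lambda.$$

## 4 THEORETICAL ANALYSIS

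### 4.1 Policy guarantee

For rounded labels, we minimize the largest trajectory residual:
$$\widehat Q\in\arg\min_{Q\in\mathcal Q}\ \max_{i\le n}\big|G_Q(\tau^{(i)})-y_i\big|.\tag{2}$$
This uses no knowledge of $\mu$, $\Gamma$ or $b$. With exact labels, its solutions are exactly the minimizers of the reduced squared loss of Anonymous (2026).

**Theorem 4 (Policy guarantee).** *Suppose Assumptions 1–3 hold and labels have $b\le\infty$ bits. With probability at least $1-\delta$, simultaneously for all integers $1\le m\le H$,*
$$J(\pi^\star)-J(\pi_{\widehat Q})\le20H\,2^{m-b}+24BHm\sqrt{\frac{C\,\bar\Lambda^{\lceil H/m\rceil}\ln(|\mathcal Q|/\delta)}n}.$$
*In particular, exact labels give error at most $24BH^2\sqrt{C\Gamma\ln(|\mathcal Q|/\delta)/n}$.*

The proof divides the horizon into $m$ blocks. Each block consumes one bit of precision, and importance weights accumulate only within a block.

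### 4.2 Lower bound

From now on, take $1-1/H\le\gamma\le1$ and $0<\beta\le1$, and fix $K\ge2$. For a family of problems, the *minimax sample size* is the least $n$ for which some learner returns a $1/300$-optimal policy with probability at least $3/4$ on every member. The learner is given $\mathcal Q$, the dynamics and the logger.

**Theorem 5 (Precision–sample law on binary chains).** *Let $n^\star(b)$ be the minimax sample size for binary chains with a realizable class of at most $K$ critics and $b$-bit labels, where $1\le b<\infty$. Then*
$$n^\star(b)\ge\frac{\Lambda^{H/(b+2\log_2H)}}{2\Gamma^4H}.$$
*The hard instances have $|\mathcal Q|=2$, $C=2$ and $B\le H$. If $b>b_0:=\log_2(1200\,\Gamma H^2)$, then also*
$$n^\star(b)\le10\,\Gamma H\ln(4K)\,\Lambda^{H/(b-b_0)}.$$

**Corollary 6 (Precision–sample law over all MDPs).** *Let $N^\star(b)$ be the minimax sample size over all problems satisfying Assumptions 1–3 with $|\mathcal Q|\le K$ and $B,C\le H$. Let $H\to\infty$.*

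*(a) For fixed $\Gamma>1$, $N^\star(b)$ is polynomial in $H$ if and only if $b=\Omega(H/\log H)$.*

*(b) Suppose $\log H=o(b)$ and $b=o(H/\log H)$. For fixed $\Gamma>1$,*
$$\Lambda^{(1-o(1))H/b}\le N^\star(b)\le\bar\Lambda^{(1+o(1))H/b}.$$
*If instead $\Gamma\to\infty$ at any rate, then $N^\star(b)=\Gamma^{(1+o(1))H/b}$.*

The difficulty requires both outcome labels and logger memory. With per-step rewards reported to $O(\log H)$ bits, a binary chain is solved once each action has appeared in each layer. This takes $O(\Gamma\log H)$ episodes. With a Markov logger, (2) is a $4^{-b}$-approximate minimizer of the exact-label squared loss. Theorem 3 of Anonymous (2026) then shows that $O(\log H)$ bits suffice when $B,C\le H$.

**Remark 1 (How far the approximate-minimizer guarantee extends).** Take the instances of Theorem 5 with exact labels, and let $n$ be at most the stated lower bound. The proof shows that, with probability at least $1/2$, the wrong critic has empirical squared loss at most $4^{-b}$. Its policy nevertheless loses more than $1/150$, although the coefficient $C_{\rm conc}$ of Anonymous (2026) is at most $H+1$. So for fixed $\Gamma$ and polynomial $n$, any extension of that paper's Theorem 3 to these loggers must require $\varepsilon_{\rm opt}\le2^{-\Omega(H/\log H)}$.

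### 4.3 Gaussian labels

Other label models correspond to other shapes. Gaussian noise replaces the rectangle by a trapezoid.

**Corollary 7 (Gaussian labels).** *In the setting of Theorem 5, replace rounding by independent centered Gaussian noise of standard deviation $2^{-b}$, where $0\le b<\infty$. Let $X>0$ solve*
$$bX+\frac{X^2}{4\ln2}=H\ln\Lambda.$$
*Then the minimax sample size is $e^{X+O(\log H)}$, where the implied constant depends only on $\Gamma$ and $K$.*

For fixed $\Gamma$ and $b=o(\sqrt H)$, rounding is therefore much more costly than random noise of the same size.

## 5 CONCLUSION

Under Assumptions 1–3, logger memory costs only polynomial factors when outcome labels are exact. Once labels are rounded, the product of precision and log sample size must be of order $H$, up to logarithmic corrections. Both facts follow from the behavior of the residual's tail across scales.

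For fixed $\Gamma$ and general MDPs, we locate the optimal base only between $\Lambda$ and $\bar\Lambda$. Our upper bounds assume a finite class, access to $\xi^Q$ and coverage of all policies. They do not address computation or estimation of the auxiliary function.

## A PROOFS

Throughout, $\lambda=\ln\Gamma$ and $I=\ln\Lambda$.

### A.1 Basic identities

*Proof of (1).* Under any policy, $\xi^Q(s_h,a_h)$ and $V_Q(s_{h+1})$ have equal expectations. Telescoping and using $Q-V_Q=\beta\ln\pi_Q$ gives
$$J(\pi)=\mathbb EV_Q(s_0)+\mathbb E^\pi F_Q-\beta\,\mathbb E^\pi\sum_h\gamma^h\,\mathrm{KL}\big(\pi(\cdot\mid\tau_h)\,\|\,\pi_Q(\cdot\mid s_h)\big).\tag{3}$$
Subtract this identity for $\pi_Q$ from the one for $\pi^\star$. ∎

*Proof of Lemma 1.* The function $\psi$ is concave, symmetric about $\lambda/2$, and zero at $0$ and $\lambda$. Also
$$2\psi(\lambda/2)=\ln\frac{(1+\Gamma)^2}{4\Gamma}\le\lambda.\tag{4}$$
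On $[0,\lambda]$ put $t(\theta)=\min\{\theta,\lambda-\theta\}$, so that $\int_0^\lambda t(\theta)\,d\theta/\theta=\lambda\ln2$. Concavity gives $\psi\ge(2\psi(\lambda/2)/\lambda)\,t$, which proves the lower bound on $\Lambda$. With $x=\Gamma+1/\Gamma-2$, that bound reads $\Lambda\ge1+x/4$, while $\bar\Lambda=1+x$. Hence $\bar\Lambda\le\Lambda^4$. The inequalities $1<\bar\Lambda<\Gamma$ are immediate.

Next,
$$0\le t(\theta)-\psi(\theta)=\ln\frac{1+e^{-|2\theta-\lambda|}}{1+e^{-\lambda}}\le e^{-|2\theta-\lambda|}-e^{-\lambda}.$$
The first inequality gives $\Lambda\le\Gamma$. On $[0,\lambda/4]$ the right side is at most $2\theta e^{-\lambda/2}$, and on the remaining interval $1/\theta\le4/\lambda$. Thus $(\lambda-I)\ln2\le\frac\lambda2e^{-\lambda/2}+4/\lambda$, which tends to zero. ∎

### A.2 The area law in general MDPs

Fix an additive $F$. Write $F_{<h}$ and $F_{\ge h}$ for its sums before and from layer $h$.

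Let $\mathcal P(s)$ be the set of action distributions used by $\mu$ after positive-probability histories ending in $s$. It is nonempty by Assumption 2. For $\nu,\nu'\in\mathcal P(s)$, the ratio $W=\nu/\nu'$ lies in $[1/\Gamma,\Gamma]$ and has mean one under $\nu'$. Expanding $\mathbb E_{\nu'}[(\Gamma-W)(W-1/\Gamma)]\ge0$ gives
$$\mathbb E_{\nu'}W^2\le\bar\Lambda.\tag{5}$$

Call a policy *admissible* if after each history ending in a state $s$ it uses a member of $\mathcal P(s)$. For $s$ in layer $h$, maximize over admissible policies started at $s$ to define
$$U(s,x)=\max\mathbb P(F_{\ge h}\ge x),\qquad D(s,x)=\max\mathbb P(F_{\ge h}\le x).$$
For $\rho\ge0$, set
$$q(s,\rho)=\max_{x'-x>\rho}\min\{U(s,x'),D(s,x)\},\qquad q_h(\rho)=\sup_\pi\mathbb E^\pi q(s_h,\rho).$$
The last supremum is over all policies. The maxima exist because the model is finite. The quantity $q(s,\rho)$ is large when the future sum can be steered to either side of an interval longer than $\rho$. At termination, $q=0$.

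**Lemma 8 (Halving).** *For $0\le h<k\le H$ and $\rho,r\ge0$,*
$$q_h(2\rho+2r)\le q_k(\rho)+\sqrt{C\bar\Lambda^{k-h}T(r)}.$$

*Proof.* Fix $\pi$, and let $\omega(s)$ be the ratio of the layer-$h$ state probabilities under $\pi$ and $\mu$. Assumption 2 and Jensen's inequality give $\mathbb E^\mu\omega(s_h)^2\le C$. We construct a law $\widetilde{\mathbb P}$ for $\tau_k$.

Draw $\tau_h$ with density $\omega(s_h)$ relative to $\mathbb P^\mu$. Let $(x,x')$ attain $q(s_h,2\rho+2r)$, and put $y=-F_{<h}$. Since $x'-x>2\rho+2r$, at least one of the following holds:
$$x'-(y+r)>\rho,\qquad (y-r)-x>\rho.$$

In the first case, continue to layer $k$ with a policy attaining $U(s_h,x')$. Put $u=F_{<k}-F_{<h}$ and $Z=\mathbb P^\mu(|F|>r\mid\tau_k)$. The logger's own continuation from $\tau_k$ is admissible, so
$$D(s_k,y+r-u)\ge\mathbb P^\mu(F\le r\mid\tau_k)\ge1-Z.$$
Consequently,
$$q(s_k,\rho)\ge\min\{U(s_k,x'-u),1-Z\}\ge U(s_k,x'-u)-Z.$$
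The remainder of the chosen policy is also admissible. Hence the conditional mean of $U(s_k,x'-u)$ given $\tau_h$ is at least $U(s_h,x')\ge q(s_h,2\rho+2r)$.

In the second case, use a policy attaining $D(s_h,x)$ and exchange the roles of $U$ and $D$. Averaging over $\tau_h$ gives
$$\mathbb E^\pi q(s_h,2\rho+2r)\le\widetilde{\mathbb E}\,q(s_k,\rho)+\widetilde{\mathbb E}Z.$$

The law of $s_k$ under $\widetilde{\mathbb P}$ is produced by a policy. That policy follows $\pi$ to layer $h$, draws a fictitious history from $\mathbb P^\mu(\cdot\mid s_h)$, and continues as above. So the first term is at most $q_k(\rho)$.

By Assumption 3, $\widetilde{\mathbb P}$ has a density relative to $\mathbb P^\mu$. Applying (5) at each of the $k-h$ decisions bounds its second moment by $C\bar\Lambda^{k-h}$. Since $\mathbb E^\mu Z^2\le\mathbb E^\mu Z=T(r)$, Cauchy–Schwarz bounds the second term. ∎

**Lemma 9 (Change of measure across scales).** *Let $L_1,\dots,L_m$ be positive integers with sum at least $H$, and let $r_1,\dots,r_m\ge0$. Put*
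$$\rho=\sum_{j=1}^m2^jr_j,\qquad\Delta=\sum_{j=1}^m\sqrt{C\bar\Lambda^{L_j}T(r_j)}.$$
*Then $\mathbb P^\pi(|F|>5H\rho)\le12H\Delta$ for every policy $\pi$.*

*Proof.* Set $\rho_{m+1}=0$ and $\rho_j=2\rho_{j+1}+2r_j$, so that $\rho_1=\rho$. Starting at any layer $h$, apply Lemma 8 to successive blocks of lengths $L_1,L_2,\dots$, stopping at termination. This gives $q_h(\rho)\le\Delta$ for every $h$.

Let $\operatorname{med}(s)$ be a median of the future sum under a fixed admissible policy started at $s$, and zero at termination. Then both $U(s,\operatorname{med}(s))$ and $D(s,\operatorname{med}(s))$ are at least $1/2$. Put $Z_h=\mathbb P^\mu(|F|>r_1\mid\tau_h)$. If $F_{<h}+\operatorname{med}(s_h)>\rho+r_1$, then
$$q(s_h,\rho)\ge\min\{U(s_h,\operatorname{med}(s_h)),\,D(s_h,r_1-F_{<h})\}\ge\tfrac12-Z_h.$$
The negative case is symmetric. Since $r_1\le\rho/2$, we have $\mathbb P^\mu$-almost surely
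$$\mathbf 1\{|F_{<h}+\operatorname{med}(s_h)|>\tfrac32\rho\}\le2\big(q(s_h,\rho)+Z_h\big).\tag{6}$$

Let $e_h=f(s_h,a_h)+\operatorname{med}(s_{h+1})-\operatorname{med}(s_h)$. Applying (6) at layers $h$ and $h+1$ gives
$$\mathbf 1\{|e_h|>3\rho\}\le2\big(q(s_h,\rho)+q(s_{h+1},\rho)+Z_h+Z_{h+1}\big).$$
Multiply by $(d_h^\pi/d_h^\mu)(s_h,a_h)$ and take $\mathbb E^\mu$. This weighting gives $(s_h,a_h,s_{h+1})$ its law under $\pi$, so each $q$ term has mean at most $\Delta$. By Cauchy–Schwarz, each $Z$ term has mean at most $\sqrt{CT(r_1)}\le\Delta$. Therefore $\mathbb P^\pi(|e_h|>3\rho)\le8\Delta$.

At $h=0$, (6) also gives $\mathbb P(|\operatorname{med}(s_0)|>\frac32\rho)\le4\Delta$. Since $F=\operatorname{med}(s_0)+\sum_he_h$, a union bound completes the proof. ∎

*Proof of Theorem 2.* For $j\ge1$, put
$$a=\frac{\eta^2}{144\,C\Gamma H^4},\qquad r_j=\frac{2^{-j}z}{5H^2},\qquad\phi_j=\ln_+\frac a{T(r_j)}.$$
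The sequence $\phi_j$ is nonincreasing, and $\operatorname{Area}(r_1,a)\le\sum_j\phi_j$. Suppose this sum exceeds $H\ln\bar\Lambda$.

Let $L_j=\min\{H,\lceil\phi_j/\ln\bar\Lambda\rceil\}$, and let $m$ be the first index with $L_1+\dots+L_m\ge H$. Then $L_j\ge1$ and $\phi_j>0$ for $j\le m$, so $m\le H$. For these $j$, we have $\bar\Lambda^{L_j}T(r_j)\le\bar\Lambda a<\Gamma a$. Also $5H\rho=mz/H\le z$. Lemma 9 now gives $\eta<12H^2\sqrt{C\Gamma a}=\eta$, a contradiction. ∎

### A.3 The exact area law

Let $\zeta_0,\dots,\zeta_{H-1}$ be independent signs with $\mathbb P(\zeta_k=1)=p:=1/(1+\Gamma)$. Then $\mathbb Ee^{\theta\zeta_k}=e^{-\psi(\theta)}$. By the definition of $\Lambda$, for every $x>0$,
$$\int_{-\infty}^\infty\psi(x2^v)_+\,dv=I.\tag{7}$$

*Proof of Theorem 3(a).* Relabel actions so that all $w_k\ge0$. Put $Y_t=\sum_{k\ge t}w_k\zeta_k$, with $Y_H=0$.

*Step 1: comparison with independent signs.* Fix $t$ and condition on $\tau_t$. Let $\epsilon$ be the sign of $c+\sum_{k<t}w_ka_k$, taking $\epsilon=1$ at zero. Each later action equals $\epsilon$ with conditional probability at least $p$. Using a common uniform variable at each step, we can couple the processes so that $\epsilon a_k\ge\zeta_k$ for all $k\ge t$. Then $|F|\ge Y_t$, and hence
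$$T(r)\ge\mathbb P(Y_t>r)\qquad\text{for every }t.\tag{8}$$

*Step 2: exponential tilting.* Fix $0<r\le\|w\|_\infty/(2\Gamma H)$. Put $\theta=1/r$ and $N(\theta)=\sum_k\psi(\theta w_k)_+$. Let $\mathbb P_\theta$ be the product law with density $\prod_ke^{\theta w_k\zeta_k+\psi(\theta w_k)}$ relative to $\mathbb P$.

The event $\mathcal E_t=\{Y_{t+1}\le r<Y_{t+1}+w_t\}$ depends only on the signs after $t$. On it, $\theta Y_{t+1}\le1$, and $\zeta_t=1$ implies $Y_t>r$. Therefore
$$\mathbb P(Y_t>r)\ge p\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal E_t}\,e^{-\theta Y_{t+1}-\sum_{k>t}\psi(\theta w_k)}\Big]\ge p\,e^{-1-N(\theta)}\,\mathbb P_\theta(\mathcal E_t).$$
If $Y_0>r$, some $\mathcal E_t$ occurs. Summing over $t$ and using (8) gives
$$H\,T(r)\ge p\,e^{-1-N(\theta)}\,\mathbb P_\theta(Y_0>r).$$

*Step 3: the tilted sum exceeds $r$.* We have $\mathbb P_\theta(\zeta_k=-1)\le\Gamma e^{-2\theta w_k}$. Since $xe^{-x}\le1/e$, the variable $A=\sum_k2\theta w_k\mathbf 1\{\zeta_k=-1\}$ has $\mathbb E_\theta A\le\Gamma H/e$. Moreover,
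$$\theta Y_0=\theta\sum_kw_k-A\ge2\Gamma H-A.$$
Markov's inequality gives $\mathbb P_\theta(Y_0>r)\ge1-1/e$. Since $p\ge1/(2\Gamma)$, we conclude that
$$T(r)\ge\frac{e^{-N(1/r)}}{9\Gamma H}.$$

The integrand defining the area is thus at most $N(1/r)$ at scale $r$. By (7), each of the $H$ weights contributes at most $I$ to the integral. ∎

*Proof of Theorem 3(b).*

*Step 1: construction.* For $k<H$, let $v_k$ be the least $v\ge0$ with $\int_0^v\phi=kI$. Put $v_H=\infty$ and $w_k=2^{-v_k}$. Write $S_h=\sum_{k<h}w_ka_k$. The logger plays
$$a_h=\operatorname{sign}(S_h)\,\zeta_h,$$
where $\operatorname{sign}(0)$ is an independent fair sign. It thus pushes the running sum toward zero with probability $1-p$. Its law is invariant under reversing all actions, so each action marginal is uniform and $C=2$.

*Step 2: the last visit near zero.* We have $|S_{h+1}|=\big||S_h|+w_h\zeta_h\big|$. Let $t<H$ be the last index with $|S_t|<w_t$, which exists because $S_0=0$. Then $|S_{t+1}|\le2w_t$, and $|S_{k+1}|=|S_k|+w_k\zeta_k$ for $k>t$. For this $t$,
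$$|F|\le M_t:=2w_t+\sum_{k>t}w_k\zeta_k\le2Hw_t.\tag{9}$$

*Step 3: a bound for each fixed $t$.* Put $g(z)=\psi(\lambda2^{-z})$ for $z\ge0$. Chernoff's inequality with parameter $\lambda/w_t$ gives
$$\mathbb P(M_t\ge0)\le\exp\Big(2\lambda-\sum_{k>t}g(v_k-v_t)\Big).$$
The function $g$ is nonnegative, with $g(0)=0$, $\int_0^\infty g=I$ and $g(z)\le\lambda2^{-z}$. It is unimodal, so its total variation is at most $\lambda$ by (4). On each interval $[v_k,v_{k+1})$, the function $\phi/I$ is a probability density. Comparing left endpoints with averages gives
$$\sum_{k>t}g(v_k-v_t)\ge\frac1I\int_0^\infty g(z)\,\phi(v_t+z)\,dz-\lambda.$$
Let $z_0=\log_2H$. Then $\int_{z_0}^\infty g\le\lambda/(H\ln2)$, and monotonicity gives $\phi(v_t+z_0)\le IH/z_0$. Restricting the integral to $[0,z_0]$ bounds the right side below by
$$\phi(v_t+z_0)-\frac\lambda{\ln H}-\lambda\ \ge\ \phi(v_t+z_0)-2\lambda.$$
Hence $\mathbb P(M_t\ge0)\le\Gamma^4e^{-\phi(v_t+z_0)}$.

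*Step 4: union bound.* If $|F|>2H^22^{-v}$, then (9) gives an index $t$ with $M_t\ge0$ and $v_t+z_0<v$. For each fixed $t$ with $v_t+z_0<v$, Step 3 bounds $\mathbb P(M_t\ge0)$ by $\Gamma^4e^{-\phi(v)}$. There are at most $H$ such indices. ∎

### A.4 Learning guarantees and lower bounds

*Proof of Theorem 4.* Put $\ell=\ln(|\mathcal Q|/\delta)/n$. The critic $Q^\star$ fits every label within $2^{-b-1}$, so $|F_{\widehat Q}(\tau^{(i)})|\le2^{-b}$ for all $i$. A fixed $Q$ with $\mathbb P^\mu(|F_Q|>2^{-b})>\ell$ has this property with probability at most $e^{-n\ell}$. Thus, with probability at least $1-\delta$, the function $F=F_{\widehat Q}$ satisfies
$$T(2^{-b})\le\ell.\tag{10}$$
Apply Lemma 9 with $L_j=\lceil H/m\rceil$ and $r_j=2^{-b}$, so that $\rho\le2^{m+1-b}$. For every $\pi$,
$$\mathbb E^\pi|F|\le10H2^{m-b}+12BHm\sqrt{C\bar\Lambda^{\lceil H/m\rceil}\ell}.$$
Now use (1). For exact labels, take $m=H$. ∎

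*Proof of Theorem 5.*

*Upper bound.* Take $\delta=1/4$ and suppose (10) holds. Write $F_{\widehat Q}=c+\sum_hw_ha_h$. If $\pi_{\widehat Q}$ loses more than $1/300$, then (1) gives $\|w\|_\infty>1/(600H)$. The area is nondecreasing in its first argument, so Theorem 3(a) gives
$$\operatorname{Area}\big(2^{-b_0},1/(9\Gamma H)\big)\le H\ln\Lambda.\tag{11}$$
By (10), the left side is at least $(b-b_0)\ln\frac1{9\Gamma H\ell}$. This is a contradiction once $n>9\Gamma H\ln(4K)\Lambda^{H/(b-b_0)}$.

*Lower bound.* Put $b_1=b+2\log_2H$. Apply Theorem 3(b) to $\phi=(IH/b_1)\mathbf 1_{[0,b_1]}$, for which the weights are $w_h=2^{-hb_1/H}$. At $v=b_1$ we obtain
$$T(2^{1-b})\le\Gamma^4H\Lambda^{-H/b_1}.$$
Choose $c_0\in[1/4,3/4]$ so that $c=c_0\sum_h\gamma^h$ is a multiple of $2^{-b}$. This is possible because $b\ge1$. Define two reward functions by
$$R_\pm(s_h,a)=c_0\pm\frac{w_ha}{12\gamma^h}.$$
They lie in $[0,1]$ because $\gamma^{-h}\le e$, and their returns are $c\pm F/12$. Let $\mathcal Q$ consist of their two optimal critics. In either problem the wrong critic has residual $\pm F/6$, so $B\le H$.

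The two optimal first-step distributions are $\pi_\pm(a)\propto e^{\pm a/(12\beta)}$. Consider any policy, with first-step distribution $\nu$. By (3) with $Q=Q^\star$, its suboptimalities in the two problems sum to at least
$$\beta\,\mathrm{KL}(\nu\|\pi_+)+\beta\,\mathrm{KL}(\nu\|\pi_-)\ \ge\ 2\beta\ln\cosh\frac1{12\beta}\ \ge\ 2\ln\cosh\frac1{12}\ >\ \frac1{150}.$$
No policy is therefore $1/300$-optimal in both problems. A successful learner requires total variation distance at least $1/2$ between the two data laws.

The trajectories have the same law in both problems. Whenever $|F|\le2^{1-b}$, both returns round to $c$. The total variation distance is thus at most $nT(2^{1-b})$, which proves the bound. On the same event the wrong critic has squared residual at most $4^{-b}$, which proves Remark 1. ∎

*Proof of Corollary 6.* In Theorem 4, take $m=\min\{H,\lfloor b-\log_2(12000H)\rfloor\}$. Whenever $m\ge1$, this gives
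$$\ln N^\star(b)\le(H/m+1)\ln\bar\Lambda+O(\log H).$$
Theorem 5 gives
$$\ln N^\star(b)\ge\frac{H\ln\Lambda}{b+2\log_2H}-4\ln\Gamma-\ln(2H).$$
Both parts follow from these inequalities and Lemma 1. ∎

*Proof of Corollary 7.* Put $\sigma=2^{-b}$ and $M(F)=\mathbb E^\mu\min\{1,F^2/\sigma^2\}$. Define the profiles $\phi_x(v)=\big(x-(v-b)_+\ln4\big)_+$. For $x\ge0$, their integral is $bx+x^2/(4\ln2)$.

*Upper bound.* Let $\widehat Q$ minimize the squared loss. By Chernoff's inequality, a fixed $Q$ fits at least as well as $Q^\star$ with probability at most $(\mathbb E^\mu e^{-F_Q^2/(8\sigma^2)})^n$. Also $1-e^{-x/8}\ge\min\{1,x\}/9$ for $x\ge0$. So with probability at least $3/4$, we have $M(F_{\widehat Q})\le9\ell$, where $\ell=\ln(4K)/n$. Markov's inequality then gives
$$T(2^{-b_0-v})\le9\ell\,4^{b_0}4^{(v-b)_+}.$$
The area in (11) is therefore at least $\int\phi_x$, where $x=-\ln(81\,\Gamma H4^{b_0}\ell)$. If the policy loses more than $1/300$, (11) forces $x\le X$. Hence any $n>81\,\Gamma H4^{b_0}\ln(4K)e^X$ suffices.

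*Lower bound.* Apply Theorem 3(b) to $\phi_X$, and define $R_\pm$ as above with $c_0=1/2$. For $0<r\le\sigma$, we obtain $T(r)\le a\sigma^2/r^2$, where $a=4\Gamma^4H^5e^{-X}$. Thus
$$M(F)=\int_0^1T(\sigma\sqrt x)\,dx\le\int_0^1\min\{1,a/x\}\,dx\le a(1+X).$$
The Hellinger affinity of one labeled episode under the two problems is $\mathbb E^\mu e^{-F^2/(288\sigma^2)}\ge1-M(F)$. The total variation distance for $n$ episodes is therefore at most $\sqrt{2nM(F)}$. A successful learner needs $n\ge1/(8a(1+X))$. Since $X=O(\sqrt H)$, the claim follows. ∎

## B RELATED WORK

**Outcome supervision.** Jia et al. (2025) showed that per-step coverage controls trajectory-level error for Markov loggers. Yuan et al. (2025) gave the $\chi^2$ form, and Anonymous (2026) applied it to conditional-mean Bellman residuals in stochastic MDPs. We take our residual and inequality (1) from the last paper. Ren & Xie (2026) obtain the rate $\widetilde O(H^2\sqrt{C/n})$ for unbiased outcome labels, with a lower bound on one-state, two-action chains. Their upper bound needs only single-policy coverage, but their logger is Markov. They also prove exponential hardness for a nonadditive outcome. Chen et al. (2025) separate outcome from per-step feedback online, with a cost exponential in the dimension of a generalized linear reward. Our lower bound uses additive rewards, two critics and constant coverage.

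**History-dependent logging.** Jajoo (2026) proves exponential hardness of off-policy evaluation under history-dependent logging in partially observed models. Our states are fully observed, and the difficulty disappears when labels are exact. The loggers of binary chains are the semi-random sources of Santha & Vazirani (1986).

**Origins of the proof techniques.** Lemma 8 adapts the bivalence idea of Fischer et al. (1985). Tracking the spread of the outputs that remain reachable is also the basis of lower bounds for approximate consensus (Függer et al., 2021). In our argument, coverage supplies at each state a future sum that the logger can reliably produce, and this value splits the spread into two parts. The tilting argument in Theorem 3(a) is a finite-horizon form of the Cramér–Lundberg method (Asmussen & Albrecher, 2010). The logger in Theorem 3(b) is a weighted version of the biased coin of Efron (1971). Slowly decreasing weights that let later digits repair earlier errors also appear in the $\beta$-encoders of Daubechies et al. (2006).
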